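# How Many Groups Make Socially Fair Clustering Hard? A Threshold at log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the socially fair $k$-median/$k$-means problem, we choose $k$ centers in an $n$-point metric space so that the largest of $\ell$ group costs is as small as possible. In FPT time $f(k)\cdot n^{O(1)}$, the optimal factor for $k$-median is $1+2/e$ when $\ell=1$, and Goyal and Jaiswal showed that it is $3$ when $\ell$ is unrestricted. We ask how many groups it takes for the larger factor to appear. The answer is $\log n$.

For $\ell=o(\log n)$, we give an FPT algorithm that achieves $2+\varepsilon$ for every group, and $1+2/e+\varepsilon$ for all but a vanishing fraction of the groups. For $\ell=o(\log n/\log\log n)$ there are no exceptional groups. In particular, the optimal factor for the parameters $k$ and $\ell$ is $1+2/e$, which was open. With $\omega(\log n)$ groups, beating $3$ is W[1]-hard, even if we may open $g(k)$ centers and ignore a vanishing fraction of the groups. For $k$-means, the three factors are $1+8/e$, $5$ and $9$.

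## 1 Introduction

A set of centers can be cheap for a population as a whole and still be expensive for one of its demographic groups. Abbasi et al. [ABV21] and Ghadiri et al. [GSV21] therefore proposed to judge a clustering by its worst-served group. The same objective had appeared in robust optimization, with scenarios in place of groups [AGGN10]. We use the weighted formulation of Makarychev and Vakilian [MV21].

**Definition 1 (Socially Fair Clustering).** Fix a constant $z\ge1$. An instance consists of points $P$ and feasible centers $F$ in a metric space $(\mathcal X,d)$, an integer $k$, and groups $P_1,\dots,P_\ell\subseteq P$ with weights $w_j\colon P_j\to\mathbb R_{>0}$. For $C\subseteq F$, let
$$\mathrm{cost}(C,P_j)=\sum_{p\in P_j}w_j(p)\,d(p,C)^z,\qquad \text{fair-cost}(C)=\max_{j}\ \mathrm{cost}(C,P_j).$$
The task is to find at most $k$ centers of minimum fair cost. We call this minimum $OPT$, and write $n=|P\cup F|$.

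The cases $z=1$ and $z=2$ are socially fair $k$-median and $k$-means. Assuming Gap-ETH, their FPT approximability is known at both extremes of $\ell$. For one group, the optimal factors are $1+2/e$ and $1+8/e$ [CGK+19]. For unrestricted $\ell$, Goyal and Jaiswal [GJ21] proved that the optimal factor is $3^z$. Their hard instances make every point a group of its own, whereas applications have far fewer groups than points. This suggests the question we study:

*How fast may the number of groups grow with $n$ before the factor $3^z$ becomes unavoidable?*

Our main result trades running time against the number of groups that miss the single-group guarantee. It also allows $\beta k$ centers, still compared with the optimum for $k$ centers. Write
$$\rho(\theta)=1+(3^z-1)\,\theta .$$

**Theorem 1 (Main Theorem).** Let $\beta\ge1$ be an integer, $m=\beta k$, and $\varepsilon,\delta\in(0,1/2]$. There is a randomized algorithm with running time
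$$\Big(\frac{m}{\varepsilon\delta}\Big)^{O(m^4\ell/\varepsilon^2)}\cdot n^{O(1)}$$
that, with probability at least $1-1/n$, returns at most $m$ centers such that

- **(a)** every group has cost at most $(\rho(2^{-\beta})+\varepsilon)\cdot OPT$, and
- **(b)** fewer than $\delta\ell$ groups have cost above $(\rho(e^{-\beta})+\varepsilon)\cdot OPT$.

For fixed $m$ and $\varepsilon$, the overhead is $2^{O(\ell\log(1/\delta))}$. This dependence gives the following two corollaries.

**Corollary 1 ($k$-median and $k$-means).** The following guarantees can be achieved with $k$ centers in randomized time $f(k,\varepsilon)\cdot n^{O(1)}$.

1. If $\ell=o(\log n/\log\log n)$: factor $1+2/e+\varepsilon$ for socially fair $k$-median, and $1+8/e+\varepsilon$ for socially fair $k$-means.
2. If $\ell=o(\log n)$: factors $2+\varepsilon$ and $5+\varepsilon$, respectively. The same solution meets the bounds of item 1 on all but an $o(1)$ fraction of the groups.

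For arbitrary $\ell$, the factors of item 1 can be achieved in time $f(k,\ell,\varepsilon)\cdot n^{O(1)}$.

The last statement answers the question of [GJ21] on parameterizing by both $k$ and $\ell$. It matches their lower bound for that setting.

**Corollary 2 (Bi-criteria).** If $\ell=o(\log n)$, then $O(k\log(1/\varepsilon))$ centers of fair cost at most $(1+\varepsilon)\cdot OPT$ can be found in randomized time $f(k,\varepsilon)\cdot n^{O(1)}$.

All of these guarantees fail just above $\log n$.

**Theorem 2 (FPT Hardness above $\log n$ Groups).** Let $L(n)=\omega(\log n)$ and $\delta(n)=o(1)$, and let $g$ be a computable function. Unless $\mathsf{FPT}=\mathsf{W[1]}$, no $f(k)\cdot n^{O(1)}$ time algorithm can do the following on all instances with $\ell\le L(n)$: find at most $g(k)$ centers under which all but at most $\delta(n)\ell$ groups have cost less than $3^z\cdot OPT$.

The table summarizes the optimal FPT factors for $k$-median, assuming Gap-ETH.

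| Number of groups | All groups | All but an $o(1)$ fraction |
|---|---|---|
| $o(\log n/\log\log n)$ | $1+2/e$ | $1+2/e$ |
| $o(\log n)$ | between $1+2/e$ and $2$ | $1+2/e$ |
| $\omega(\log n)$ | $3$ | $3$ |

One entry is not determined exactly. In Section 5 we show that improving the factor $2$ in time single-exponential in $\ell$ would imply a uniform bound on the Shannon capacities of certain Hamming graphs. We do not know whether that bound holds.

## 2 Related Work

In polynomial time, socially fair clustering has an $e^{O(z)}\log\ell/\log\log\ell$ approximation [MV21]. Ghadiri, Singh and Vempala [GSV22] obtained the factor $(5+2\sqrt6+\varepsilon)^z$ in time $n^{O(\ell^2)}$, and $(15+6\sqrt6)^z$ in time $k^{\ell}n^{O(1)}$. Abbasi et al. [ABB+24] went below $3^z$ in FPT time for Euclidean and doubling metrics. They also found a transition at $\log n$, but in the dimension rather than the number of groups.

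Tight FPT factors are known when the groups constrain the choice of centers [TGOO22], and for certain symmetric norm objectives [DLP25]. For $k$-median with a single group, a recent preprint obtains $1+2/e+\varepsilon$ in polynomial time [Ope26].

The work closest to ours is that of Cohen-Addad et al. [CGK+19]. They guess a ball around each optimal center, and then maximize a submodular function by picking one center from each ball. Section 4.2 is an adaptation of their reduction. In our setting it produces $\ell$ functions, all of which must be large at once. Rounding a fractional solution does not achieve this, because one center can account for a constant fraction of a function's value. Chekuri, Vondrák and Zenklusen [CVZ10] handle a constant number of submodular functions by enumerating such heavy elements. That places $\ell$ in the exponent of $n$.

Our algorithm never guesses a center. It keeps a fractional prediction of what each optimal center covers, and guesses only where the prediction is wrong. The correction step is the usual one from boosting and weak regularity [TTV09], and correcting a hypothesis only on the queries it gets wrong is an idea from private data analysis [HR10]. We make the corrections in batches, so that each costs $O(\log(1/\delta))$ guessed bits for fixed $m$ and $\varepsilon$. The exceptional groups are protected by the greedy analysis of Fisher, Nemhauser and Wolsey [FNW78].

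Theorem 2 is a variant of known reductions for parameterized set cover with a small universe [KLM19, Lin19], combined with the distances used in [GJ21]. We prove the exact form that we need.

## 3 Notations and Facts

We write $[t]=\{1,\dots,t\}$, and logarithms are to base two. Hidden constants may depend on $z$. Arithmetic on distances and their powers has unit cost. We assume $\ell\le n$, which holds after making one copy of a point for each group containing it.

A condition such as $\ell=o(\log n)$ refers to the instances with $\ell\le L(n)$, for a fixed computable $L(n)=o(\log n)$. As is customary in parameterized complexity, the rates of convergence in $o(\cdot)$ and $\omega(\cdot)$ are computable. Our lower bounds extend to randomized algorithms under the randomized versions of the hypotheses.

We use the following standard coreset bound [LS10, FL11]. Appendix A recalls its proof for weighted inputs.

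**Fact 1 (Coresets).** Let $Q\subseteq P$ be a weighted set. In time polynomial in $n$, $m$ and $1/\varepsilon$, one can sample a reweighted subset $Q'$ of size $O(m^2\varepsilon^{-2}\log n)$ with the following property. With probability at least $1-1/n^2$, every nonempty $S\subseteq F$ with $|S|\le m$ satisfies
$$(1-\varepsilon)\,\mathrm{cost}(S,Q)\le\mathrm{cost}(S,Q')\le(1+\varepsilon)\,\mathrm{cost}(S,Q).$$

## 4 FPT Approximation

The proof of Theorem 1 has two parts.

1. In Section 4.1, we give a deterministic algorithm that approximates $\ell$ coverage functions simultaneously.
2. In Section 4.2, we convert it into a clustering algorithm.

### 4.1 Simultaneous Coverage

**Definition 2 (Coverage Instance).** A coverage instance consists of:

- disjoint finite sets $\Omega_1,\dots,\Omega_\ell$, with union $\Omega$;
- nonnegative weights $\mu$ on $\Omega$, with $\mu(\Omega_j)\le1$ for each $j$;
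- an indicator function $\chi_c\colon\Omega\to\{0,1\}$ for each $c\in F$;
- nonempty classes $F_1,\dots,F_k\subseteq F$, which may overlap.

For $f,g\colon\Omega\to\mathbb R$ and $S\subseteq F$, we write
$$\langle f,g\rangle_j=\sum_{\omega\in\Omega_j}\mu(\omega)f(\omega)g(\omega),\qquad \|f\|_j^2=\langle f,f\rangle_j,\qquad \mathrm{cov}_j(S)=\Big\langle 1,\,1-\prod_{c\in S}(1-\chi_c)\Big\rangle_j .$$

**Theorem 3 (Simultaneous Coverage).** Let $\beta,m,\varepsilon,\delta$ be as in Theorem 1. In time $(m/\varepsilon\delta)^{O(m^4\ell/\varepsilon^2)}$ times a polynomial in the input size, one can compute a list of subsets of $F$, each of size at most $m$ and meeting every class, with the following property. For every $O=\{o_1,\dots,o_k\}$ with $o_i\in F_i$, some $S$ in the list satisfies

- **(a)** $\mathrm{cov}_j(S)\ge(1-2^{-\beta})\,\mathrm{cov}_j(O)-\varepsilon$ for all $j$, and
- **(b)** $\mathrm{cov}_j(S)\ge(1-e^{-\beta})\,\mathrm{cov}_j(O)-\varepsilon$ for all $j$ outside a set of size less than $\delta\ell$.

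Set
$$\eta=\frac1{\lceil 2m/\varepsilon\rceil},\qquad q=\Big\lceil\frac{\delta\ell}{3m}\Big\rceil .$$
For $t\in[m]$, let $i(t)\in[k]$ be congruent to $t$ modulo $k$. The steps $1,\dots,m$ thus make $\beta$ passes over the classes.

The algorithm maintains functions $h_1,\dots,h_k\colon\Omega\to[0,1]$, where $h_i$ is its prediction of $\chi_{o_i}$. Whenever it needs the numbers $\langle\chi_{o_i},\varphi\rangle_j$, it guesses the groups on which $h_i$ predicts them badly. If there are few such groups, it guesses their values and continues. Otherwise it improves $h_i$ and starts again.

> **Algorithm 1: Predict-and-Round**
>
> (1) Set $h_i\leftarrow0$ for all $i\in[k]$.
>
> (2) Let $\psi$ be the indicator of $\{\omega:\sum_i h_i(\omega)<1\}$. Call $\mathrm{Ask}(i,\psi)$ for each $i\in[k]$.
>
> (3) For $t=1,\dots,m$, execute Lines (4)–(6).
>
> (4) $\quad$ Set $u_t\leftarrow\prod_{a<t}(1-\chi_{s_a})$ and $\varphi_t\leftarrow u_t\prod_{t<a\le m}(1-h_{i(a)})$.
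>
> (5) $\quad$ Set $y\leftarrow\mathrm{Ask}(i(t),u_t)$ and $y'\leftarrow\mathrm{Ask}(i(t),\varphi_t)$.
>
> (6) $\quad$ Let $s_t$ be the first $c\in F_{i(t)}$ with $\langle\chi_c,u_t\rangle_j\ge y_j-\eta$ and $\langle\chi_c,\varphi_t\rangle_j\ge y'_j-\eta$ for all $j$. If there is none, abandon the branch.
>
> (7) Add $\{s_1,\dots,s_m\}$ to the list.
>
> **Ask$(i,\varphi)$**
>
> (8) Branch over all $J\subseteq[\ell]$ with $|J|\le q$, and all values $y_j\in\{0,\eta,2\eta,\dots,1\}$ for $j\in J$.
>
> (9) If $|J|<q$, set $y_j\leftarrow\langle h_i,\varphi\rangle_j$ for $j\notin J$, and return $y$.
>
> (10) Otherwise, for each $j\in J$, let $\sigma_j$ be the sign of $y_j-\langle h_i,\varphi\rangle_j$. On $\Omega_j$, replace $h_i$ by $h_i+\sigma_j\eta\varphi$, clipped to $[0,1]$.
>
> (11) Restart from Line (2). Abandon the branch if the number of restarts exceeds $k\ell/(q\eta^2)$.

A *round* is an execution from Line (2) until the next restart or the end of the branch. Every function passed to Ask takes values in $[0,1]$. Theorem 3 follows from the next four lemmas.

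**Lemma 1.** Algorithm 1 has the running time stated in Theorem 3.

*Proof.* We have $1\le q\le\ell$. The number of choices in Line (8) is at most
$$\Big(\frac{e\ell}{q}\Big)^q\Big(\frac2\eta\Big)^q\le\Big(\frac{6em}{\delta\eta}\Big)^q .$$
A branch has at most $1+k\ell/(q\eta^2)\le 2k\ell/(q\eta^2)$ rounds, and each round makes at most $k+2m\le3m$ calls. The factors $q$ in the exponent cancel, so the number of branches is at most
$$\Big(\frac{6em}{\delta\eta}\Big)^{6mk\ell/\eta^2}=\Big(\frac m{\varepsilon\delta}\Big)^{O(m^4\ell/\varepsilon^2)} .$$
Each round uses polynomially many arithmetic operations. A restart multiplies the bit length of the predictions by $O(m)$, so bit lengths also stay within the stated bound. ∎

Fix $O$. For a call $\mathrm{Ask}(i,\varphi)$, define its error set
$$E=\{\,j:\ |\langle\chi_{o_i}-h_i,\varphi\rangle_j|>\eta\,\}.$$
The *truthful branch* makes the following choices in every call. It takes $J=E$ if $|E|<q$, and otherwise takes $J$ to be the first $q$ elements of $E$. For $j\in J$, it takes $y_j$ to be $\langle\chi_{o_i},\varphi\rangle_j$ rounded down to a multiple of $\eta$. Whenever a call on this branch returns, we have $J=E$, and hence
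$$|y_j-\langle\chi_{o_i},\varphi\rangle_j|\le\eta\qquad\text{for all }j\in[\ell].\tag{1}$$

**Lemma 2.** The truthful branch reaches Line (7).

*Proof.* By (1), the center $o_{i(t)}$ always passes the test in Line (6). So the branch is not abandoned there.

To count restarts, consider the potential
$$\Phi=\sum_{i=1}^k\sum_{j=1}^\ell\|\chi_{o_i}-h_i\|_j^2 .$$
It is nonnegative, and initially at most $k\ell$. Suppose Line (10) is executed, and let $j\in J$. The prediction is off by more than $\eta$, while $y_j$ is off by less than $\eta$. Hence $\sigma_j$ is the sign of $\langle\chi_{o_i}-h_i,\varphi\rangle_j$. Since $\|\varphi\|_j^2\le1$,
$$\begin{aligned}
\|\chi_{o_i}-h_i-\sigma_j\eta\varphi\|_j^2
&=\|\chi_{o_i}-h_i\|_j^2-2\eta\,|\langle\chi_{o_i}-h_i,\varphi\rangle_j|+\eta^2\|\varphi\|_j^2\\
&\le\|\chi_{o_i}-h_i\|_j^2-\eta^2 .
\end{aligned}$$
Clipping cannot increase the distance to $\chi_{o_i}$. The sets $\Omega_j$ are disjoint, so the $q$ updates do not interact. Each restart therefore lowers $\Phi$ by at least $q\eta^2$, and the limit in Line (11) is never exceeded. ∎

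From now on we consider the last round of the truthful branch, during which the predictions do not change. Let $S=\{s_1,\dots,s_m\}$ be its output. The tests against $u_t$ give part (a).

**Lemma 3.** For every $j$, we have $\mathrm{cov}_j(S)\ge(1-2^{-\beta})\,\mathrm{cov}_j(O)-\varepsilon$.

*Proof.* For $0\le b\le\beta$, let $S_b=\{s_1,\dots,s_{bk}\}$ and $D_b=\mathrm{cov}_j(O)-\mathrm{cov}_j(S_b)$. Fix $b\ge1$, and let $v$ be the indicator of the elements not covered by $S_b$. Then $u_t\ge v$ for all $t\le bk$. Therefore
$$\begin{aligned}
D_{b-1}-D_b&=\sum_{t=(b-1)k+1}^{bk}\langle\chi_{s_t},u_t\rangle_j\\
&\ge\sum_{t=(b-1)k+1}^{bk}\big(\langle\chi_{o_{i(t)}},u_t\rangle_j-2\eta\big)&&\text{(by Line (6) and (1))}\\
&\ge\sum_{i=1}^k\langle\chi_{o_i},v\rangle_j-2k\eta\\
&\ge D_b-2k\eta .
\end{aligned}$$
The last step holds because the sum counts every element covered by $O$ and not by $S_b$. Thus $D_b\le D_{b-1}/2+k\eta$. Iterating gives $D_\beta\le2^{-\beta}\mathrm{cov}_j(O)+2k\eta$, and $2k\eta\le\varepsilon$. ∎

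Call $j$ *exceptional* if it lies in the error set of some call of the last round. Each of these sets has at most $q-1$ elements, so there are at most $3m(q-1)<\delta\ell$ exceptional indices. The next lemma gives part (b).

**Lemma 4.** If $j$ is not exceptional, then $\mathrm{cov}_j(S)\ge(1-e^{-\beta})\,\mathrm{cov}_j(O)-\varepsilon$.

*Proof.* Let $H=\sum_i h_i$. We first compare $O$ with the predictions. The indicator of the set covered by $O$ is at most $(1-\psi)+\psi\sum_i\chi_{o_i}$. Since $j$ is in no error set of Line (2),
$$\mathrm{cov}_j(O)\le\langle1,1-\psi\rangle_j+\sum_{i=1}^k\langle h_i,\psi\rangle_j+k\eta=\langle1,\min(1,H)\rangle_j+k\eta.\tag{2}$$

Next we compare the predictions with $S$. For $0\le t\le m$, define
$$G_t=\Big\langle1,\ 1-\prod_{a\le t}(1-\chi_{s_a})\prod_{t<a\le m}(1-h_{i(a)})\Big\rangle_j .$$
Then $G_m=\mathrm{cov}_j(S)$. Since $j$ is not exceptional, step $t$ uses $y'_j=\langle h_{i(t)},\varphi_t\rangle_j$. Line (6) now gives
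$$G_t-G_{t-1}=\langle\chi_{s_t}-h_{i(t)},\varphi_t\rangle_j\ge-\eta.\tag{3}$$

Finally, $x\mapsto1-e^{-\beta x}$ is concave and increasing, so pointwise
$$1-\prod_{i=1}^k(1-h_i)^\beta\ \ge\ 1-e^{-\beta H}\ \ge\ (1-e^{-\beta})\min(1,H).$$
Together with (2), this shows $G_0\ge(1-e^{-\beta})\,\mathrm{cov}_j(O)-k\eta$. By (3), $G_m\ge G_0-m\eta$. The lemma follows since $(k+m)\eta\le\varepsilon$. ∎

### 4.2 Conversion: Coverage to Clustering

If $OPT=0$, then the points of the groups occupy at most $k$ locations, all in $F$. We can check this directly, so assume $OPT>0$. Let $C^\star$ be an optimal center set.

Apply Fact 1 to each group. With probability at least $1-1/n$, all the coresets $P'_1,\dots,P'_\ell$ are valid, and we condition on this event. Let $P'$ be their disjoint union, with weights $w$. Its size is $N=O(\ell m^2\varepsilon^{-2}\log n)$.

We also guess a number $B$ with
$$(1+\varepsilon)\,OPT\le B\le(1+\varepsilon)^2\,OPT .$$
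The largest term $w_j(p)\,d(p,C^\star)^z$ lies between $OPT/n$ and $OPT$, and it has polynomially many possible values. Hence $n^{O(1)}/\varepsilon$ guesses suffice. For the correct guess, $\mathrm{cost}(C^\star,P'_j)\le B$ for all $j$. Put $M=3^z(1+\varepsilon)B$.

**Lemma 5.** Given $B$, we can construct $(N/\varepsilon)^{O(k)}$ coverage instances, each in time polynomial in $n$ and $N$, one of which has the following properties.

1. Every $S\subseteq F$ that meets all the classes satisfies $\mathrm{cost}(S,P'_j)=M\cdot(\mu(\Omega_j)-\mathrm{cov}_j(S))$ for all $j$.
2. There is a set $O=\{o_1,\dots,o_k\}$, with $o_i\in F_i$, such that $\mathrm{cost}(O,P'_j)\le B$ for all $j$.

*Proof.* Give each $p\in P'$ the set of radii
$$\mathcal R_p=\Big\{\Big(\frac{a\,\varepsilon B}{N\,w(p)}\Big)^{1/z}:\ a=0,1,\dots,\lceil N/\varepsilon\rceil\Big\}.$$
Enumerate all sequences $(\lambda_1,R_1),\dots,(\lambda_k,R_k)$ with $\lambda_i\in P'$ and $R_i\in\mathcal R_{\lambda_i}$. For each sequence, set
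$$F_i=\{c\in F:\ d(c,\lambda_i)\le R_i\},\qquad U(p)=\min_i\big(d(p,\lambda_i)+R_i\big).$$

Let $\Omega_j$ consist of the pairs $(p,x)$ with $p\in P'_j$ and $0\le x<U(p)^z$, with measure $w(p)\,dx/M$. A center $c$ covers $(p,x)$ if $d(p,c)^z\le x$. For each $p$, the range of $x$ splits into at most $n+1$ intervals on which all the $\chi_c$ are constant. Treating each interval as one element makes $\Omega_j$ finite. We discard the sequence if some $F_i$ is empty or some $\mu(\Omega_j)$ exceeds $1$.

If $S$ meets every class, then $d(p,S)\le U(p)$ by the triangle inequality. The uncovered pairs $(p,x)$ are then exactly those with $0\le x<d(p,S)^z$. This proves property 1 for every sequence.

It remains to find a sequence that is not discarded and has property 2. Let $r_p$ be the least element of $\mathcal R_p$ that is at least $d(p,C^\star)$. It exists because $w(p)\,d(p,C^\star)^z\le B$. Rounding up adds at most $\varepsilon B/N$ to the cost of each point, so
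$$\sum_{p\in P'_j}w(p)\,r_p^z\le(1+\varepsilon)B\qquad\text{for all }j.\tag{4}$$

Assign each point of $P'$ to a nearest center of $C^\star$. List the centers with nonempty clusters as $o_1,\dots,o_k$, with repetitions if necessary. Let $\lambda_i$ minimize $r_p$ over the cluster of $o_i$, and let $R_i=r_{\lambda_i}$. Then $o_i\in F_i$, and property 2 holds. Moreover, every $p$ in the cluster of $o_i$ satisfies
$$U(p)\le d(p,o_i)+d(o_i,\lambda_i)+R_i\le r_p+2R_i\le3r_p .$$
By (4), $\mu(\Omega_j)\le3^z(1+\varepsilon)B/M=1$. So this sequence is not discarded. ∎

**Proof of Theorem 1.** Run Algorithm 1 on every instance of Lemma 5, for every guess of $B$, and collect all the outputs. Consider the instance promised by the lemma. If an output $S$ satisfies $\mathrm{cov}_j(S)\ge(1-\theta)\,\mathrm{cov}_j(O)-\varepsilon$ for some $\theta\in[0,1]$, then
$$\begin{aligned}
\mathrm{cost}(S,P'_j)&\le M\big(\theta\,\mu(\Omega_j)+(1-\theta)(\mu(\Omega_j)-\mathrm{cov}_j(O))+\varepsilon\big)&&\text{(by property 1)}\\
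&\le\theta M+(1-\theta)B+\varepsilon M&&\text{(by properties 1 and 2)}\\
&\le(\rho(\theta)+O(\varepsilon))\cdot OPT .
\end{aligned}$$
By Fact 1, a bound of the same form holds for $\mathrm{cost}(S,P_j)$. Apply this to the set $S$ of Theorem 3, with $\theta=2^{-\beta}$ and with $\theta=e^{-\beta}$. After scaling the internal value of $\varepsilon$ down by a constant, $S$ satisfies (a) and (b) of Theorem 1.

We can select such a set without knowing $OPT$. Let $T(S)$ be the $\lceil\delta\ell\rceil$-th largest group cost of $S$. A set satisfies (a) and (b) exactly when
$$\max\Big\{\frac{\text{fair-cost}(S)}{\rho(2^{-\beta})+\varepsilon},\ \frac{T(S)}{\rho(e^{-\beta})+\varepsilon}\Big\}\le OPT .$$
We return the collected set that minimizes the left-hand side.

The number of coverage instances is $(m\ell\log n/\varepsilon)^{O(k)}\cdot n^{O(1)}$. Since $(\log n)^{O(k)}\le k^{O(k)}\cdot n$ and $\ell^{O(k)}\le2^{O(k\ell)}$, the running time is as claimed. ∎

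**Proof of Corollaries 1 and 2.** The running time in Theorem 1 is at most $2^{a\ell\log(1/\delta)}\cdot n^{O(1)}$, where $a$ depends only on $m$ and $\varepsilon$. Suppose that $\ell\log(1/\delta)=o(\log n)$. Then the first factor is at most $n$ once $n$ exceeds some $n_0(a)$, and it is bounded by a function of $a$ for smaller $n$. So the running time is $f(m,\varepsilon)\cdot n^{O(1)}$. It remains to choose $\beta$ and $\delta$.

- For item 1 and the last statement of Corollary 1, take $\beta=1$ and $\delta=1/(2\ell)$. Then (b) allows no exceptional group.
- For item 2, write $L(n)=\log n/\xi(n)$ with $\xi(n)\to\infty$. Take $\beta=1$ and $\delta=2^{-\lceil\sqrt{\xi(n)}\rceil}$.
- For Corollary 2, take $\beta=\lceil\log(3^z/\varepsilon)\rceil$ and $\delta=1/2$. Part (a) gives the factor $1+2\varepsilon$, and we rescale $\varepsilon$. ∎

## 5 FPT Lower Bounds

Both reductions in this section start from Multicolored Clique. The input is a $\kappa$-partite graph $G$ with parts $V_1,\dots,V_\kappa$ and $\nu$ vertices, and the question is whether $G$ has a $\kappa$-clique. This problem is W[1]-hard with parameter $\kappa$. We may assume that $\kappa\ge3$ and that no vertex is isolated.

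In both reductions $k=\binom\kappa2$, and the feasible centers are the edges of $G$. Any two points, and any two centers, are at distance $2$. A center is at distance $1$ from the points that we say it *serves*, and at distance $3$ from all other points. These distances form a metric.

For Theorem 2 we need a small family of hash functions.

**Lemma 6.** Let $b\ge1$ and $r=16b^2$. In time polynomial in $b$ and $\nu$, one can construct $r\lceil\log\nu\rceil$ functions $V(G)\to[r]$ such that, for every set of at most $2b$ vertices, at least half of the functions are injective on it.

*Proof.* We construct the functions one at a time. Give a pair of vertices weight $2^c$ if it has collided under $c$ of the functions so far. To build the next function, process the vertices in order, and give each vertex the value that creates the least weight of new collisions. The colliding pairs then carry at most a $1/r$ fraction of the total weight. So each function multiplies the total weight by at most $1+1/r$.

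The final total weight is at most $\nu^2e^{\lceil\log\nu\rceil}\le2^{4\lceil\log\nu\rceil}$. Hence every pair collides under at most a $4/r=1/(4b^2)$ fraction of the functions. A set of at most $2b$ vertices contains at most $2b^2$ pairs, and the lemma follows. ∎

**Proof of Theorem 2.** Apply Lemma 6 with $b=g(k)$. Let $K$ be the complete $\kappa$-partite graph on $[\kappa]\times[r]$. Each hash function $\pi$ maps $G$ to $K$ by sending $v\in V_a$ to $(a,\pi(v))$. Let $\mathcal T$ be the family of all edge sets of $K$ that contain no $\kappa$-clique. Its size depends only on $\kappa$.

Create a point $(\pi,T)$ for each hash function $\pi$ and each $T\in\mathcal T$. Every point is a group by itself, with weight $1$. An edge $e$ of $G$ serves $(\pi,T)$ if $\pi(e)\notin T$.

Suppose $G$ has a $\kappa$-clique. Its image under any $\pi$ is a $\kappa$-clique of $K$, which is contained in no $T\in\mathcal T$. So its $k$ edges serve every point, and $OPT=1$.

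Suppose $G$ has no $\kappa$-clique, and let $S$ be any set of at most $b$ edges. At least half of the functions $\pi$ are injective on the endpoints of $S$. For each of them, $\pi(S)$ is isomorphic to $S$, so $\pi(S)\in\mathcal T$. No edge of $S$ serves the point $(\pi,\pi(S))$. Hence at least a $1/(2|\mathcal T|)$ fraction of the groups have cost at least $3^z$.

The instance has $\ell=|\mathcal T|\,r\lceil\log\nu\rceil$ groups, and $n\ge\nu/2$. Once $\nu$ exceeds a computable function of $\kappa$, we therefore have $\ell\le L(n)$ and $\delta(n)<1/(2|\mathcal T|)$. An algorithm as in the theorem would then distinguish the two cases. Smaller graphs can be solved by brute force, so Multicolored Clique would be in FPT. ∎

We now turn to the undetermined entry of the table. Fix $\gamma\in(0,1/3)$. A *$\gamma$-antipodal code with $t$ blocks* is a set of words in $(\{0,1\}^D)^t$, for some $D$, such that any two words have a block in which they differ in at least $(1-\gamma)D$ positions. Let $\Theta_\gamma$ be the supremum of $W^{1/t}$ over all such codes, where $W$ is the number of words.

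Equivalently, $\Theta_\gamma$ is the supremum over $D$ of the Shannon capacity of the graph on $\{0,1\}^D$ that joins strings at distance less than $(1-\gamma)D$. These graphs have independence number two. For general graphs of independence number two, the capacity is unbounded, by the recent superexponential lower bounds on multicolor Ramsey numbers (see [Ste26] and the references there). We do not know whether $\Theta_\gamma$ is finite.

**Theorem 4 (Conditional Tightness of Theorem 1(a)).** Let $\gamma\in(0,1/3)$ be rational, and suppose that $\Theta_\gamma=\infty$. Unless $\mathsf{FPT}=\mathsf{W[1]}$, no algorithm with running time $f(k)\cdot2^{g(k)\ell}\cdot n^{O(1)}$, for computable $f,g\ge1$, has an approximation factor below $\rho\big((1-\gamma)/2\big)$.

*Proof.* By exhaustive search, in time depending only on $\kappa$, find a $\gamma$-antipodal code with $\log W\ge\kappa^3g(k)\,t$. Give the vertices of $G$ distinct names, each a concatenation of $\lceil\log\nu/\log W\rceil$ code words. Any two names have a block in which they differ in at least $(1-\gamma)D$ positions. We create two kinds of groups.

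- For each pair of parts, there is a single point of weight $1$. It is served exactly by the edges between those parts.
- For each part $V_a$, each two other parts $V_b,V_{b'}$ with $b<b'$, and each block position, there is a group with point set $[D]\times\{0,1\}$ and weights $1/(2D)$. Let $v\in V_a$ have the string $x$ in this block. An edge from $v$ to $V_b$ serves the points $(i,x_i)$, and an edge from $v$ to $V_{b'}$ serves the points $(i,1-x_i)$. No other edges serve this group.

The edges of a $\kappa$-clique serve every point, so they have fair cost $1$.

Conversely, let $S$ consist of at most $k$ edges and have fair cost below $\rho((1-\gamma)/2)$. By the groups of the first kind, $S$ has exactly one edge between each pair of parts. Suppose that two of these edges have different endpoints in some $V_a$. Take a block in which the names of these endpoints differ in at least $(1-\gamma)D$ positions. Each such position leaves one point of the corresponding group unserved. That group has cost at least $\rho((1-\gamma)/2)$, a contradiction. Hence $S$ is a $\kappa$-clique.

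Finally, $\ell\le k+\kappa^3t\lceil\log\nu/\log W\rceil\le k+\kappa^3t+(\log\nu)/g(k)$. So $2^{g(k)\ell}$ is at most $\nu$ times a function of $\kappa$, and the algorithm would place Multicolored Clique in FPT. ∎

## 6 Conclusion

The FPT barrier of $3^z$ for socially fair clustering appears at $\log n$ groups. Below this threshold, almost every group can be served within the optimal single-group factor, and below $\log n/\log\log n$ every group can. Two cases remain open. The first is the exact worst-group factor between $\log n/\log\log n$ and $\log n$, where Theorem 4 identifies an obstacle. The second is the boundary $\ell=\Theta(\log n)$, which neither Corollary 1 nor Theorem 2 covers.

## Appendix A: Coresets (Proof of Fact 1)

This is the sensitivity sampling argument of [LS10, FL11]. Write $\mathrm{cost}(S)$ for $\mathrm{cost}(S,Q)$. Compute a set $A\subseteq F$ of at most $m$ centers such that $\mathrm{cost}(A)\le\alpha\,\mathrm{cost}(S)$ whenever $|S|\le m$. The algorithm of [GSV22], applied to a single group, does this in polynomial time with $\alpha=(15+6\sqrt6)^z$.

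Partition $Q$ according to the nearest center of $A$, and let $W_p$ be the total weight of the part containing $p$. For $p'$ in the same part as $p$, the triangle inequality and convexity give
$$d(p,S)^z\le3^{z-1}\big(d(p,A)^z+d(p',A)^z+d(p',S)^z\big).$$
Averaging over $p'$ in proportion to its weight, we obtain $w(p)\,d(p,S)^z\le s(p)\,\mathrm{cost}(S)$, where
$$s(p)=3^{z-1}\Big(\alpha\,\frac{w(p)\,d(p,A)^z}{\mathrm{cost}(A)}+(\alpha+1)\frac{w(p)}{W_p}\Big).$$
The first term is omitted if $\mathrm{cost}(A)=0$. The sum $\Gamma=\sum_p s(p)$ is $O(m)$.

Draw $t$ points independently, choosing $p$ with probability $s(p)/\Gamma$ and giving it weight $w(p)\Gamma/(t\,s(p))$. For a fixed $S$, each draw contributes between $0$ and $\Gamma\,\mathrm{cost}(S)/t$, and the total has expectation $\mathrm{cost}(S)$. By the Chernoff bound, the relative error exceeds $\varepsilon$ with probability at most $2\exp(-\varepsilon^2t/3\Gamma)$. There are at most $n^m$ sets $S$, so $t=O(m^2\varepsilon^{-2}\log n)$ suffices by the union bound. ∎
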